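\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Identification and Minimax Rates for Multi-Arm Treatment Effects with One Scalar Instrument under Logit Selection and Bounded Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many studies compare several treatments but have only one Instrumental Variable (IV). We determine what a scalar continuous IV reveals about Conditional Average Treatment Effects (CATE) among $K\ge3$ arms. We assume bounded outcomes and multinomial logit selection, in which the IV enters with a distinct slope for each arm and a bounded unmeasured confounder enters additively. The confounder may modify the effects arbitrarily. The mean outcome of an arm is identified, whatever the confounder and the outcomes, if and only if its slope is not a \emph{rational} convex combination of the other slopes. Thus one IV with arbitrarily short support identifies all arms for almost all slopes, while equally spaced slopes leave the intermediate arms unidentified even with full support. For a randomized IV, a H\"older CATE and almost all slopes, the minimax risk is $\exp\{-(\log n)^{\kappa+o(1)}\}$. Here $\kappa=(K-1)/(2K-3)$ for the contrast between the two extreme arms, and $\kappa=1/(2K-3)$ for every other contrast. The rate is attained without knowledge of the slopes. We also find, on the same scale, the size of the weights that direct learning requires.
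\end{abstract}

\section{Introduction}
\label{sec:1}
In medicine, education and labor economics, subjects often choose among more than two treatments, and they do so for reasons that the analyst cannot see. An Instrumental Variable (IV) can remove the resulting bias. However, credible IVs are scarce, and a study with several arms may have just one, such as the size of a randomized incentive. It is then natural to ask which Conditional Average Treatment Effects (CATE) can be learned, and how fast.

One line of work assumes that the IV and the unmeasured confounder do not interact on the probability scale. \citet{wang2018} identified the average effect of a binary treatment in this way, and \citet{cui2021} learned treatment regimes. \citet{zhang2024} built a direct learning method for the CATE, which regresses a weighted outcome on the covariates. They left open how to generalize the no-interaction assumption to multi-arm and continuous treatments, and they named extreme weights as a limitation. Additive generalizations have since been given by \citet{chen2025,chen2026}. Yet the usual models of treatment choice are additive on the logit scale instead. This is true even of the simulation design in \citet{zhang2024}.

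Another line of work starts from a choice model. \citet{heckman2008} and \citet{lee2018} identify marginal effects of multi-valued treatments from continuous IVs that vary in sufficiently many directions. Population averages typically need large support as well. \citet{navjeevan2023} characterize identification abstractly, through the existence of suitable weights. Analytic continuation has replaced large support in \citet{fox2012} and \citet{arellano2017}. A scalar IV poses a further difficulty. It moves the vector of treatment probabilities along a curve, and even the full continuation of this curve approaches only two vertices of the simplex. No value of the IV sends everyone to an intermediate arm.

In this paper, we solve the scalar problem for multinomial logit selection with a linear index and a confounder that is bounded as in \citet{rosenbaum1987}. Outcomes are bounded and otherwise unrestricted. We first give a necessary and sufficient condition for the identification of each arm. The condition is arithmetic: with three arms, slopes $(0,1,\sqrt2)$ identify the middle arm and slopes $(0,1,3/2)$ do not. For a randomized IV, a H\"older CATE and almost all slopes, we then prove upper and lower bounds on the minimax risk with matching exponents. The risk falls faster than every power of $\log n$ and more slowly than every power of $n$. Hence extra instruments are not needed for identification, but their absence has a price that no estimator avoids.

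Section \ref{sec:2} sets up the model. Section \ref{sec:3} treats identification. Section \ref{sec:4} constructs the estimator, and Section \ref{sec:5} proves its optimality. Section \ref{sec:6} discusses limitations. All proofs are in the Appendix.

\section{Notations and Preliminaries}
\label{sec:2}
Let $A\in\{1,\dots,K\}$ be the treatment, with $K\ge3$. Let $X$ be the covariates, $Z$ a scalar IV, $U$ an unmeasured confounder of any dimension, and $Y(a)$ the potential outcomes. We observe $n$ independent copies of $(Y,X,A,Z)$. The targets are
\[
\theta_a(x)=\E[Y(a)\mid X=x],\qquad \Delta_{ab}(x)=\theta_a(x)-\theta_b(x).
\]

\begin{assumption}\label{asm:1}
The following hold for every arm $a$.
\begin{enumerate}[label=\textbf{\alph*.}]
\item $Y=Y(A)$ and $|Y(a)|\le1$.
\item $Y(a)\indep(Z,A)\mid X,U$.
\item $Z\indep U\mid X$.
\item There are $B\in(0,\infty)$ and functions $t_a>0$ and $s_a\in[e^{-B},e^B]$ such that
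\[
\Pr[A=a\mid Z=z,X=x,U=u]=\frac{t_a(z,x)s_a(x,u)}{\sum_b t_b(z,x)s_b(x,u)}.
\]
\end{enumerate}
\end{assumption}

Parts a--c are the usual IV conditions, including the exclusion restriction. Part d takes the place of Assumption 2.f of \citet{zhang2024}. It says that the IV multiplies the odds between two arms by a factor that does not depend on $U$.

Fix $x$ and an arm $a$. Let $\mu$ be the law of $s=s(x,U)$ on $S=[e^{-B},e^B]^K$ given $X=x$, and let $m(s)$ be the mean of $Y(a)$ given $s$ and $X=x$. Normalize $t$ to lie in the probability simplex $\Sigma$, with vertices $e_1,\dots,e_K$. Write $\ip ts=\sum_bt_bs_b$ and
\[
P_b(t)=\int\frac{t_bs_b}{\ip ts}\,d\mu,\qquad
R(t)=\int\frac{m(s)s_a}{\ip ts}\,d\mu\bigg/\int\frac{s_a}{\ip ts}\,d\mu .
\]
At $t=t(z,x)$, Assumption \ref{asm:1} gives
\[
\Pr[A=b\mid Z=z,X=x]=P_b(t),\qquad \E[Y\mid A=a,Z=z,X=x]=R(t).
\]
The target is $\theta_a(x)=\int m\,d\mu=R(e_a)$.

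Let $\Sigma_\rho$ be the set of $t\in\C^K$ with $\sum_bt_b=1$ that lie within distance $\rho$ of $\Sigma$. We write $\|\nu\|$ for the total variation norm of a signed measure. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $K$, $B$, the slopes and other fixed parameters, but not on $n$, $N$ or $\varepsilon$.

\section{Identification with a Scalar Instrumental Variable}
\label{sec:3}
We first compare two models that satisfy Assumption \ref{asm:1}. The next lemma reduces the comparison to a single holomorphic function, although the two models may have different first stages.

\begin{lemma}\label{lma:1}
There are $\rho,C>0$, depending only on $K$ and $B$, with the following property. For any pairs $(\mu,m)$ and $(\tilde\mu,\tilde m)$, there is a holomorphic function $g$ on $\Sigma_\rho$ with $|g|\le C$ and $g(e_a)=\int m\,d\mu-\int\tilde m\,d\tilde\mu$, such that
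\[
|g(t)|\le|R(t)-\tilde R(\tilde t)|+C|P(t)-\tilde P(\tilde t)|\qquad\text{for all }t,\tilde t\in\Sigma .
\]
\end{lemma}

The ingredients are familiar. Inverting $P$ is the share inversion of \citet{berry1994}, and the local analyticity of such scalings is known \citep[Section 8.10]{peyre2025}. We need a version that is uniform in $\mu$ and includes the boundary of $\Sigma$.

\begin{assumption}\label{asm:2}
At the covariate value $x$, we have $t_a(z,x)\propto e^{\alpha_a\psi(z)}$ for slopes $\alpha_1<\dots<\alpha_K$. The support of $\psi(Z)$ given $X=x$ has a finite accumulation point.
\end{assumption}

The slopes and the function $\psi$ are unknown and may depend on $x$. Intercepts can be absorbed in $s$. We call arms $1$ and $K$ \emph{extreme} and the others \emph{intermediate}. We say that $\alpha_a$ is a \emph{rational convex combination} of the other slopes if
\begin{equation}\label{eq:1}
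M\alpha_a=\sum_{b\ne a}k_b\alpha_b\quad\text{for some integers }k_b\ge0\text{ with }M=\sum_{b\ne a}k_b\ge1 .
\end{equation}

\begin{theorem}\label{thm:1}
Suppose Assumptions \ref{asm:1} and \ref{asm:2} hold.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:1} fails, then $\theta_a(x)$ is identified. Every model that satisfies Assumption \ref{asm:1}, with any first stage $\tilde t$ and any finite bound $\tilde B$, and that gives the same law of $(Y,A,Z)$ given $X=x$, has the same $\theta_a(x)$.
\item If \eqref{eq:1} holds, then for every $B>0$ and every law of $\psi(Z)$ there are two models with these slopes that give the same observed law and different values of $\theta_a(x)$.
\end{enumerate}
\end{theorem}

Extreme arms never satisfy \eqref{eq:1}. For almost all slopes no arm does, so a single IV identifies all $K$ arms. On the other hand, suppose the arms are equally spaced doses and the index is proportional to dose times IV. Then every intermediate arm satisfies \eqref{eq:1}, and enlarging the support of the IV does not help.

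The reason is as follows. For large $\psi$, the observed regression is a series in exponentials whose frequencies are integer combinations of the slopes. The data determine the total coefficient of each frequency. This information is unchanged when the slopes are replaced by their images under a $\Q$-linear map. Such a map can make arm $a$ extreme exactly when \eqref{eq:1} fails. Conversely, a relation \eqref{eq:1} gives a differential operator that annihilates the choice probabilities after a simple rescaling. It is one of the toric operators of \citet{gelfand1989}.

\section{Conditional Average Treatment Effect Estimation}
\label{sec:4}
We now consider a randomized IV and slopes that are common to all subjects.

\begin{assumption}\label{asm:3}
The IV is independent of $(X,U)$. The variables $Z\in[0,1]$ and $X\in[0,1]^d$ have densities at least $c_0\in(0,1]$ on these sets. The first stage is $t_a(z,x)\propto e^{\alpha_az}$ with $\alpha_1<\dots<\alpha_K$. For the contrast of interest and some $\beta\in(0,1]$, we have $|\Delta_{ab}(x)-\Delta_{ab}(x')|\le|x-x'|^\beta$.
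\end{assumption}

Let $\mathcal P(\alpha)$ be the class of models satisfying Assumptions \ref{asm:1} and \ref{asm:3} with fixed $\alpha,B,c_0,\beta$. In the spirit of direct learning, only the CATE is assumed smooth in $x$. From now on, write
\[
t_a(z)=\frac{e^{\alpha_az}}{\sum_be^{\alpha_bz}},\qquad q_a(z,s)=\frac{t_a(z)s_a}{\ip{t(z)}s}.
\]
By Theorem \ref{thm:1}, rates must depend on how close the slopes are to satisfying a rational relation.

\begin{assumption}\label{asm:4}
For every $\eta>0$ there is $c_\eta>0$ such that $|k\cdot\alpha|\ge c_\eta|k|^{-(K-2)-\eta}$ for all nonzero $k\in\Z^K$ with $\sum_bk_b=0$.
\end{assumption}

Assumption \ref{asm:4} holds for Lebesgue-almost all $\alpha$, by the Borel--Cantelli lemma. It also holds for algebraic slopes whose differences $\alpha_b-\alpha_1$, $b\ge2$, are linearly independent over $\Q$ \citep{schmidt1970}. Define
\[
\kappa_a=\begin{cases}(K-1)/(2K-3)&\text{if $a$ is extreme},\\ 1/(2K-3)&\text{if $a$ is intermediate},\end{cases}
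\qquad \kappa_{ab}=\min(\kappa_a,\kappa_b).
\]

\subsection{Stability}
The following proposition is a quantitative form of identification.

\begin{proposition}\label{prop:1}
Let $g$ be holomorphic on $\Sigma_\rho$, with $|g|\le1$ there and $|g(t(z))|\le\varepsilon$ for $z\in[0,1]$. Let $N\ge1$ be an integer and $\delta\in(0,1]$. Suppose that for every nonzero $k\in\Z^K$ with $\sum_bk_b=0$ and $|k|_\infty\le KN$, either $k\cdot\alpha=0$ or $|k\cdot\alpha|\ge\delta$. If $\log(1/\varepsilon)\ge N/\delta^2$, then
\[
|g(e_1)|+|g(e_K)|\le Ce^{-cN/\delta}.
\]
If in addition $k\cdot\alpha\neq0$ for all such $k$, then $|g(e_a)|\le Ce^{-cN}$ for every arm $a$. The constants depend only on $\alpha$ and $\rho$.
\end{proposition}

Under Assumption \ref{asm:4} we may take $\delta$ of order $N^{-(K-2)-\eta}$. Then $N/\delta^2$ is about $N^{2K-3}$ and $N/\delta$ is about $N^{K-1}$, which explains the two exponents.

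\subsection{The Estimator}
Let $h=1/\lceil n^{1/(2d+2)}\rceil$. Divide $[0,1]^d$ into cubes $Q$ of side $h$, and divide $[0,1]$ into bins $I_l$ of length $h$. In the cell $Q\times I_l$, let $\hat p_l$ be the vector of treatment frequencies and $\hat F_l$ the sample mean of $Y\ind{A=a}$. Set both to zero if the cell is empty. For each $Q$, choose a pair $(\tilde\mu,\tilde m)$ on $S$ and points $\tilde t_l\in\Sigma$ that minimize
\begin{equation}\label{eq:2}
\max_l\Big\{|\hat p_l-\tilde P(\tilde t_l)|+|\hat F_l-\tilde P_a(\tilde t_l)\tilde R(\tilde t_l)|\Big\}
\end{equation}
to within $1/n$. To make the choice measurable, search through a countable dense family of finitely supported candidates. Put $\hat\theta_a=\int\tilde m\,d\tilde\mu$ on $Q$, and $\hat\Delta_{ab}=\hat\theta_a-\hat\theta_b$. The estimator uses the bound $B$. It does not use the slopes, the linearity of the index, or $\beta$.

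\begin{theorem}\label{thm:2}
If Assumption \ref{asm:4} holds, then for all $a\ne b$,
\[
\sup_{\mathcal P(\alpha)}\E\|\hat\Delta_{ab}-\Delta_{ab}\|_\infty\le\exp\{-(\log n)^{\kappa_{ab}-o(1)}\}.
\]
If instead all differences of slopes are integer multiples of one number, then $\sup_{\mathcal P(\alpha)}\E\|\hat\Delta_{1K}-\Delta_{1K}\|_\infty\le Cn^{-c}$.
\end{theorem}

\section{Optimality Properties}
\label{sec:5}
A lower bound requires a perturbation of the outcome regression that moves the target while barely changing the data.

\begin{proposition}\label{prop:2}
Suppose Assumption \ref{asm:4} holds. Fix an arm $a$, $B>0$ and $\eta\in(0,1)$. Put $L=N^{K-2-\eta}$. Let $T=N$ if $a$ is intermediate and $T=NL$ if $a$ is extreme. For all large $N$, there is a signed measure $\nu$ on $S$ with
\[
\nu(S)=1,\qquad\|\nu\|\le e^{CT\log N},\qquad\sup_{z\in[0,1]}\Big|\int q_a(z,s)\,d\nu(s)\Big|\le e^{-cNL^2/\log N}.
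\]
\end{proposition}

The closest analytic results that we know concern polynomials on exponential curves \citep{coman2010}. In our notation, they show for $K=3$ and typical slopes that a normalized polynomial of degree $N$ can be as small as about $e^{-N^2\log N}$ on the curve, but no smaller. Proposition \ref{prop:2} reaches nearly $e^{-N^3}$, so polynomial perturbations of that degree are not enough. We instead build a plurisubharmonic weight along the curve and apply the extension theorem of \citet{ohsawa1987}. Using weights with logarithmic poles in this way is standard in complex analysis \citep[see][]{demailly1992}. The work lies in finding the weight.

\begin{theorem}\label{thm:3}
Suppose Assumption \ref{asm:4} holds. For all $a\ne b$ and $B>0$,
\[
\inf_{\hat\Delta}\sup_{\mathcal P(\alpha)}\E\|\hat\Delta-\Delta_{ab}\|_\infty=\exp\{-(\log n)^{\kappa_{ab}+o(1)}\}.
\]
The infimum includes estimators that know $\alpha$. The same formula holds for the mean absolute error at any fixed $x$.
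\end{theorem}

The exponent does not depend on $d$, $\beta$ or $B$. Theorems \ref{thm:1}--\ref{thm:3} also reveal a trade-off. Commensurate slopes give a polynomial rate for the extreme contrast, but they leave the intermediate arms unidentified. Typical slopes identify every arm, but then no contrast has a polynomial rate.

Finally, consider direct learning with known slopes and a known IV density $\pi_Z$. The modified outcome $w(Z)Y\ind{A=a}/\pi_Z(Z)$ has conditional mean $\int m(s)\{\int_0^1wq_a\,dz\}\,d\mu(s)$ given $X$. The least total weight that keeps its worst-case bias below $\tau$ is therefore
\[
W_a(\tau)=\inf\Big\{\int_0^1|w|\,dz:\ \sup_{s\in S}\Big|\int_0^1w(z)q_a(z,s)\,dz-1\Big|\le\tau\Big\}.
\]

\begin{corollary}\label{cor:1}
Under Assumption \ref{asm:4}, $\log W_a(\tau)=\{\log(1/\tau)\}^{1/\kappa_a+o(1)}$ as $\tau\to0$.
\end{corollary}

Thus a modified outcome with arbitrarily small bias exists for every arm. Its weights are necessarily extreme, since they grow faster than any power of $1/\tau$.

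\section{Conclusions}
\label{sec:6}
Under logit selection with a linear index and bounded confounding, we characterized the arms that a scalar IV identifies. For a randomized IV and almost all slopes, we also determined the exponent of the minimax risk.

These results describe what is possible in principle, and we report no numerical experiments. The rates are slow. They are also not uniform in the slopes, because slopes that satisfy \eqref{eq:1} for a given intermediate arm are dense. Our bounds determine the exponent of $\log n$ but not the lower-order factors. Unbounded confounders, continuous treatments, and IVs of dimension between $2$ and $K-2$ are left for future work.

\appendix
\section{Proofs}
\label{app:A}

\begin{proof}[Proof of Lemma \ref{lma:1}]
Write $P_b(t)=t_bH_b(t)$, where $H_b(t)=\int s_b/\ip ts\,d\mu$. For a small $\rho_0$ depending on $K$ and $B$, the real parts of $\ip ts$ and $H_b(t)$ are bounded below on $\Sigma_{\rho_0}$. So $P$ and $R$ are holomorphic and bounded there, uniformly in $(\mu,m)$.

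The map $P$ preserves the relative interior of each face of $\Sigma$. On such a face put $t_b\propto e^{y_b}$. Then $P$ is the gradient of $\Lambda(y)=\int\log\sum_be^{y_b}s_b\,d\mu$, where the sum runs over the face. The Hessian of $\Lambda$ is an average of multinomial covariance matrices, so it is positive definite modulo constants. Also $\Lambda(y)-\max_by_b$ is bounded. Hence $\Lambda(y)-p\cdot y$ has a unique minimizer modulo constants for each $p$ in the open face. Thus $P$ is a bijection of $\Sigma$.

If $t_b=0$, then $dP_b=H_b(t)\,dt_b$. Together with the Hessian property, this shows that the differential of $P$ is invertible at every point of $\Sigma$. The set of pairs $(\mu,t)$ is compact, using the weak topology for $\mu$, so the inverse differentials are uniformly bounded. By the inverse function theorem there is a uniform $\rho_1>0$ such that $P$ has a holomorphic local inverse, with values in $\Sigma_{\rho_0}$, on the ball of radius $\rho_1$ about each $p\in\Sigma$.

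A local inverse maps real points to real points, by conjugation symmetry. It maps points of $\Sigma$ into $\Sigma$, since $t_b=P_b/H_b$. So it agrees on $\Sigma$ with the global inverse. If two of the balls meet, their intersection is convex and contains a relatively open part of $\Sigma$. The local inverses therefore patch together on $\Sigma_{\rho_1}$.

Choose $\rho$ so small that $P(\Sigma_\rho)\subset\Sigma_{\rho_1}$, and set $g=R-\tilde R\circ\tilde P^{-1}\circ P$. Both $P$ and $\tilde P$ fix $e_a$, which gives the value of $g(e_a)$. The inequality follows because $\tilde R\circ\tilde P^{-1}$ is uniformly Lipschitz on $\Sigma$, by Cauchy's estimate.
\end{proof}

The next two proofs use a common expansion. Let $g$ be holomorphic on $\Sigma_\rho$ with $|g|\le1$. Near $e_K$ use the coordinates $w_b=t_b/t_K$, $b<K$. For some $r_0>0$ depending on $\rho$,
\[
g=\sum_{k\in\mathbb N_0^{K-1}}g_kw^k,\qquad|g_k|\le r_0^{-|k|},
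\]
where $|k|=\sum_bk_b$. Put $\lambda_k=\sum_{b<K}k_b(\alpha_K-\alpha_b)$, so that $\lambda_k\ge c|k|$. For suitable $y_0>0$ and $x_0\ge1$, the function $G(z)=g(t(z))$ is holomorphic and bounded by $1$ on
\[
\mathcal O=\{|\Im z|<y_0\}\cup\{\Re z>x_0\}.
\]
For a suitable $x_1\ge x_0+1$ and all $x=\Re z\ge x_1$,
\begin{equation}\label{eq:3}
G(z)=\sum_kg_ke^{-\lambda_kz},\qquad|g_k|e^{-\lambda_kx}\le e^{-cx|k|}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) Apply Lemma \ref{lma:1} to the two models, with the larger of the two bounds, and rescale $g$ so that $|g|\le1$. Since the observed laws agree, $G(\psi(Z))=0$ almost surely. So $G$ vanishes on a set with an accumulation point, and $G\equiv0$ on $\mathcal O$. By uniqueness of the Dirichlet series \eqref{eq:3},
\begin{equation}\label{eq:4}
\sum_{k:\lambda_k=\lambda}g_k=0\qquad\text{for every }\lambda .
\end{equation}

The slopes span a finite-dimensional vector space over $\Q$. Since \eqref{eq:1} fails, Gordan's theorem over $\Q$ gives a $\Q$-linear functional $\phi$ on this space with $\phi(\alpha_a)>\phi(\alpha_b)$ for all $b\ne a$. Define a real analytic curve in $\Sigma$ by
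\[
t^\phi_b(u)\propto\exp\{\alpha_bx_1+\phi(\alpha_b)u\},\qquad u\in\R .
\]
For $u$ near zero, the power series converges absolutely and gives
\[
g(t^\phi(u))=\sum_kg_ke^{-\lambda_kx_1-\phi(\lambda_k)u}.
\]
The exponential depends on $k$ only through $\lambda_k$, so the sum is zero by \eqref{eq:4}. By analyticity, $g(t^\phi(u))=0$ for all real $u$. As $u\to\infty$, the curve tends to $e_a$. Hence $g(e_a)=0$.

(ii) Let $D=\partial_{s_a}^M-\prod_{b\ne a}\partial_{s_b}^{k_b}$. If $t_b\propto e^{\alpha_b\psi}$, then \eqref{eq:1} gives
\[
D\frac1{\ip ts}=(-1)^MM!\,\frac{t_a^M-\prod_{b\ne a}t_b^{k_b}}{\ip ts^{M+1}}=0 .
\]
Take a smooth $\chi\ge0$, not identically zero, supported in the interior of $S$. Let $\mu$ be uniform on $S$, and put $m=c\,s_a^{-1}D\chi$ with $c>0$ so small that $|m|\le1$. Integration by parts shows that $\int m\,t_as_a/\ip ts\,d\mu=0$ for every value of $\psi$. It also gives
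\[
\int m\,d\mu=cM!\int\chi s_a^{-M-1}\,d\mu>0 .
\]
Let $Y(a)\in\{-1,1\}$ have conditional mean $m$ in one model and $-m$ in the other. Let the other potential outcomes be zero. The two models give the same observed law and opposite nonzero values of $\theta_a(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
Let $\omega$ be the harmonic measure of $[0,1]$ in $\mathcal O\setminus[0,1]$. The two-constants theorem gives $|G|\le\varepsilon^{\omega}$. The function $\omega$ is positive and harmonic on the half-plane $\Re z>x_0$. By Harnack's inequality,
\[
\omega(x+iy)\ge\frac{cx}{x^2+y^2}\qquad\text{for }x\ge x_1 .
\]
Put $L=2\pi/\delta$. For $x\in[x_1,x_1+L]$ and $|y|\le L$, we obtain $|G(x+iy)|\le\varepsilon^{cx\delta^2}\le e^{-cNx}$. By \eqref{eq:3}, the terms with $|k|_\infty>N$ sum to at most $Ce^{-cNx}$. Hence
\[
\Big|\sum_{|k|_\infty\le N}g_ke^{-\lambda_kx}e^{-i\lambda_ky}\Big|\le Ce^{-cNx}\qquad\text{for }|y|\le L .
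\]

The distinct frequencies in this sum are $\delta$-separated. For such frequencies, the inequality of \citet{ingham1936} states that
\[
\sum_\lambda|a_\lambda|^2\le C\delta\int_{-L}^L\Big|\sum_\lambda a_\lambda e^{-i\lambda y}\Big|^2dy
\]
with an absolute constant $C$. So the total coefficient of each frequency is at most $Ce^{-cNx}$. Only $k=0$ has frequency zero. Taking $x=x_1+L$ gives $|g(e_K)|=|g_0|\le Ce^{-cN/\delta}$. The same argument with $z$ replaced by $-z$ handles $e_1$.

Under the additional hypothesis, all the frequencies in the sum are distinct. Taking $x=x_1$ and using \eqref{eq:3} for the remaining terms gives $|g_k|e^{-\lambda_kx_1}\le Ce^{-cN}$ for all $k$. So $|g|\le Ce^{-cN}$ on a fixed complex neighborhood of $e_K$. The complex line through $e_K$ and $e_a$ meets $\Sigma_\rho$ in a convex domain. The two-constants theorem in that domain gives $|g(e_a)|\le Ce^{-cN}$, with new constants.
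\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Given $X\in Q$, the pair $(X,U)$ is a confounder independent of $Z$. It defines a pair $(\mu,m)$ with $\int m\,d\mu=\E[\theta_a(X)\mid X\in Q]$.

Every cell has probability at least $cn^{-1/2}$. By the Chernoff and Hoeffding inequalities, all cell means are within $n^{-1/5}$ of their population values, outside an event of probability $C\exp(-n^{c})$. Let $z_l$ be the center of $I_l$. The population values are within $Ch$ of $P(t(z_l))$ and $P_a(t(z_l))R(t(z_l))$. So the true model makes \eqref{eq:2} at most $Cn^{-c}$, and the fitted model does too.

Since $P_a(t(z))\ge c$ on $[0,1]$, it follows that
\[
|P(t(z_l))-\tilde P(\tilde t_l)|+|R(t(z_l))-\tilde R(\tilde t_l)|\le Cn^{-c}.
\]
The function $g$ of Lemma \ref{lma:1} thus satisfies $|g(t(z))|\le Cn^{-c}$ at the points $z_l$. As $g$ is uniformly Lipschitz on $\Sigma$, the same bound holds on $[0,1]$. We can therefore apply Proposition \ref{prop:1} to $g/C$ with $\log(1/\varepsilon)=c\log n$.

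Under Assumption \ref{asm:4}, take $\delta=cN^{-(K-2)-\eta}$ and $N$ of order $(\log n)^{1/(2K-3+2\eta)}$. Since $\eta$ is arbitrary, $|g(e_a)|\le\exp\{-(\log n)^{\kappa_a-o(1)}\}$. For commensurate slopes, take $\delta$ constant and $N$ of order $\log n$. Then $|g(e_a)|\le Cn^{-c}$ for the extreme arms.

Finally, $\Delta_{ab}$ differs from its average over $Q$ by at most $Ch^\beta$. The exceptional event is negligible because $|\hat\Delta_{ab}|\le2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:2}]
We write psh for plurisubharmonic and $\nabla^2$ for the planar Laplacian. Throughout, $N$ is large. Put $R_0=N^{4K}$ and
\[
\Omega=\Big\{p\in\C^K:\ \sum_bp_b=1,\ |p_b|<R_0\text{ for }b\ne a\Big\}.
\]
This is a polydisc of dimension $K-1$ centered at $e_a$.

\medskip\noindent\emph{Step 1: coordinates along the curve.}
Let $V\subset\R^K$ be the orthogonal complement of $\alpha$ and $\mathbf 1=(1,\dots,1)$. If $p$ has no zero coordinate, we can write
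\[
\log p=z\alpha+\zeta+\text{const}\cdot\mathbf 1,\qquad z\in\C,\quad\zeta\in V+iV .
\]
The real parts $x=\Re z$ and $\xi=\Re\zeta$ do not depend on the branch of the logarithm. Put $\delta=C_0/N$, with $C_0$ fixed in Step 3. Let $\mathcal T$ be the set of $p\in\Omega$ that have a representation with $|z|<4L$ and $|\zeta|<2\delta$.

This representation is unique. To see this, let $\varrho_b=(\alpha_b-\alpha_1)/(\alpha_K-\alpha_1)$ for $1<b<K$. Khintchine's transference theorem \citep[Chapter V]{cassels1957} shows that Assumption \ref{asm:4} implies
\begin{equation}\label{eq:5}
\max_b\operatorname{dist}(q\varrho_b,\Z)\ge c_{\eta'}|q|^{-1/(K-2)-\eta'}\qquad\text{for all }\eta'>0\text{ and integers }q\neq0 .
\end{equation}
Two different representations would give a real $y$ with $|y|<8L$ and a nonconstant $k\in\Z^K$ such that $(\alpha_b-\alpha_1)y=2\pi(k_b-k_1)+O(\delta)$ for all $b$. Then $q=k_K-k_1$ is nonzero, $|q|\le CL$, and $\operatorname{dist}(q\varrho_b,\Z)=O(1/N)$. For small $\eta'$, this contradicts \eqref{eq:5}. Hence $(z,\zeta)$ are holomorphic coordinates on $\mathcal T$.

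\medskip\noindent\emph{Step 2: a weight in one variable.}
Let $f(x)=\sqrt{1+x^2}+\sqrt{L^2+x^2}-L$. This function is convex, with $0\le f\le1+2|x|$ and
\[
f''\ge c\big(\ind{|x|\le1}+L^{-1}\ind{|x|\le3L}\big).
\]
The zeros of $E(z)=\sum_be^{\alpha_bz}$ lie in a strip $|x|\le C$. Every horizontal strip of some fixed height $h_0$ contains one \citep{langer1931}. Choose one zero $z_l=x_l+iy_l$ with $y_l\in[lh_0,(l+1)h_0)$ for each $l\in\Z$, and keep those with $|y_l|\le L$. Let $D_l$ be the closed disc of radius $R_0^{-2}$ about $z_l$.

We construct a continuous $\varphi\le0$ on $\C$ with these properties:
\begin{enumerate}[label=(\alph*)]
\item $\varphi=0$ for $|z|\ge3L$;
\item $\varphi\le-j$ for $|z|\le2$, where $j=cNL^2/\log N$;
\item $\varphi\le-N$ on each $D_l$;
\item $\varphi+Nf(x)$ is subharmonic outside the discs $D_l$.
\end{enumerate}

For a parameter $\ell\ge1$, put
\[
H_0(x+iy)=\Re\frac1{|x|+\ell+iy}=\frac{|x|+\ell}{(|x|+\ell)^2+y^2}.
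\]
This function is harmonic off the imaginary axis. On the axis, its Laplacian has line density $2(y^2-\ell^2)/(\ell^2+y^2)^2$. Let $H$ be its convolution with a smooth probability density supported in the unit disc. Then, with constants independent of $\ell$,
\[
cH_0\le H\le CH_0,\qquad\nabla^2H\le\frac{C\,\ind{|x|\le1}}{\ell^2+y^2}.
\]

The zeros of $E$ let us cancel this Laplacian. Fix $r$ so large that each disc $|z-z_l|<r$ contains the rectangle $|x|\le1$, $y\in[lh_0,(l+1)h_0)$. These discs have bounded overlap. Define $\psi_l=-\log v+(v^2-1)/2$ where $v=|z-z_l|/r\le1$, and $\psi_l=0$ elsewhere. On $D_l$, replace $\psi_l$ by its constant boundary value. Then $0\le\psi_l\le C\log N$, and outside $D_l$ we have $\nabla^2\psi_l=2r^{-2}\ind{|z-z_l|<r}$. Set
\[
\varphi_0=-H+C_1\sum_l\frac{\psi_l}{\ell^2+y_l^2}.
\]
For a large constant $C_1$, independent of $\ell$, the sum compensates for $\nabla^2H$ wherever $|y|\le L-h_0$. Hence, outside the discs $D_l$,
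\[
\nabla^2\varphi_0\ge-CL^{-2}\ind{|x|\le1}.
\]
The added sum is supported in $|x|\le C$. There it is at most $C\log N/(\ell^2+y^2)$, whereas $H\ge c\ell/(\ell^2+y^2)$. Taking $\ell=C_2\log N$ with $C_2$ large gives $\varphi_0\le-H/2$ everywhere.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
\[
\varphi=c_1NL^2\,\chi(|z|/L)\,\varphi_0 .
\]
On the annulus $2L\le|z|\le3L$ we have $\varphi_0=-H$, with $H\le C/L$ and $|\nabla H|\le C/L^2$. So, outside the discs $D_l$,
\[
\nabla^2\varphi\ge-Cc_1N\big(\ind{|x|\le1}+L^{-1}\ind{|z|\le3L}\big).
\]
A small constant $c_1$ gives (d), and (a) is clear. Property (b) holds because $H\ge c/\ell$ for $|z|\le2$. Property (c) holds because $H\ge c\ell/L^2$ on $D_l$ and $\ell\to\infty$.

\medskip\noindent\emph{Step 3: a psh weight on $\Omega$.}
Choose probabilities $\pi_b>0$. If $a$ is intermediate, choose them so that $\sum_b\pi_b\alpha_b=\alpha_a$. Off the coordinate hyperplanes, put
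\[
v=C_3N\sum_b\pi_b\log|p_b|+Nf(x)+N\sqrt{|\xi|^2+\delta^2}.
\]
This is a convex function of $(\log|p_b|)_b$, so it is psh. Let $\mathrm{osc}=\max_b\log|p_b|-\min_b\log|p_b|$. The last two terms are at most $CN(1+\mathrm{osc})$, and
\[
\sum_b\pi_b\log|p_b|\le\max_b\log|p_b|-(\min_b\pi_b)\,\mathrm{osc}.
\]
For a large constant $C_3$ we therefore have $v\le CN\log N$ on $\Omega$. Being bounded above, $v$ extends across the hyperplanes as a psh function.

Define
\[
v_0=\begin{cases}C_3N\log|p_a|-N&\text{if $a$ is intermediate},\\ -C_4NL&\text{if $a$ is extreme}.\end{cases}
\]
We claim that $v\ge v_0$ on $\mathcal T$. In the first case, $\sum_b\pi_b\log|p_b|=\log|p_a|+O(\delta)$ on $\mathcal T$. In the second, $\log|p_b|\ge-CL$ on $\mathcal T$, so a large $C_4$ suffices.

Next put
\[
\varphi_1(\zeta)=4K\,\chi(3|\zeta|/\delta)\log(|\zeta|/\delta).
\]
This function is nonpositive and vanishes for $|\zeta|\ge\delta$. It is psh for $|\zeta|<2\delta/3$, and elsewhere its Levi form is at least $-C/\delta^2$. For $|\xi|\le\delta$, the Levi form of $N\sqrt{|\xi|^2+\delta^2}$ in $\zeta$ is at least $cN/\delta$. Taking $C_0=N\delta$ large makes $v+\varphi_1$ psh on $\mathcal T$. Now define
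\[
u=\begin{cases}v+\max\{\varphi_1(\zeta),\varphi(z)\}&\text{on }\mathcal T,\\ \max\{v,v_0\}&\text{on }\Omega\setminus\mathcal T.\end{cases}
\]
The added maximum vanishes if $|\zeta|\ge\delta$ or $|z|\ge3L$. So $u=\max\{v,v_0\}$ outside a relatively closed subset of $\Omega$ contained in $\mathcal T$. By (d), $u$ is psh near every point of $\mathcal T$ whose coordinate $z$ lies in no $D_l$.

Consider a point of $\mathcal T$ with $z\in D_l$. There $p_b=e^{\alpha_bz+\zeta_b}/\sum_{b'}e^{\alpha_{b'}z+\zeta_{b'}}$, and the numerators are bounded below in modulus. Since $p\in\Omega$, the denominator has modulus at least $c/R_0$. Since $E(z_l)=0$, the denominator is also $O(R_0^{-2}+|\zeta|)$. Hence $|\zeta|\ge c/R_0$, and by (c),
\[
\varphi_1(\zeta)\ge-C\log N>-N\ge\varphi(z).
\]
So $u=v+\varphi_1$ near this point. We conclude that $u$ is psh on $\Omega$, with
\[
u\le CN\log N,\qquad u(e_a)\ge v_0(e_a)\ge-CT .
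\]

\medskip\noindent\emph{Step 4: a holomorphic function.}
We use the theorem of \citet{ohsawa1987} for extension from a point. If $u$ is psh on a polydisc of radius $R_0$ in $\C^{K-1}$ and finite at its center $e_a$, then there is a holomorphic $g$ with $g(e_a)=1$ and
\[
\int_\Omega|g|^2e^{-u}\le C_KR_0^{2(K-1)}e^{-u(e_a)}.
\]
By the sub-mean-value inequality, $|g|\le e^{CT\log N}$ on the polydisc of radius $R_0/2$. Hence
\begin{equation}\label{eq:6}
g=\sum_kg_k\prod_{b\ne a}p_b^{k_b},\qquad g_0=1,\qquad|g_k|\le e^{CT\log N}(R_0/2)^{-|k|}.
\end{equation}

Fix $z\in[0,1]$, and consider the ball of radius $r_1=e^{-j/(4K)}$ about $t(z)$. It lies in $\mathcal T$. Its points have $|\zeta|\le Cr_1$ and first coordinate of modulus at most $2$. By (b) and the definition of $\varphi_1$, we have $u\le-j+CN\log N$ on this ball. The sub-mean-value inequality gives
\[
|g(t(z))|^2\le r_1^{-2(K-1)}e^{-j+CT\log N}\le e^{-j/3},
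\]
because $T\log N=o(j)$. Replacing each $g_k$ by its real part preserves this bound and \eqref{eq:6}.

\medskip\noindent\emph{Step 5: the measure.}
Fix $\sigma_0\in(0,1/2]$ with $1\pm\sigma_0\in[e^{-B},e^B]$. Restrict $s$ to $s_a=1$ and $s_b=1+\sigma_b$ with $|\sigma_b|\le\sigma_0$ for $b\ne a$. Put $J=\lceil j\rceil$. On polynomials $\Pi(\sigma)$ of degree at most $J$, define
\[
\mathcal L\Pi=\sum_{|k|\le J}(-1)^{|k|}g_k\,\frac{\partial^k\Pi(0)}{|k|!}.
\]
Markov's inequality gives $|\partial^k\Pi(0)|\le(J^2/\sigma_0)^{|k|}\|\Pi\|_\infty$, with the norm taken on the cube. Since $R_0\ge4J^2/\sigma_0$, the bound \eqref{eq:6} shows that $\mathcal L$ has norm at most $e^{CT\log N}$. By the Hahn--Banach and Riesz theorems, $\mathcal L$ is represented by a signed measure $\nu$ with the same norm. Moreover, $\nu(S)=g_0=1$.

For $t\in\Sigma$ we have $1/\ip ts=\sum_{i\ge0}(-\sigma\cdot t)^i$ and $|\sigma\cdot t|\le1/2$, where $\sigma\cdot t=\sum_{b\ne a}\sigma_bt_b$. Applying $\mathcal L$ to the terms with $i\le J$, and then using \eqref{eq:6}, gives
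\[
\int\frac{d\nu}{\ip ts}=\sum_{|k|\le J}g_k\prod_{b\ne a}t_b^{k_b}+O(2^{-J}\|\nu\|)=g(t)+O\big(2^{-J}e^{CT\log N}\big).
\]
At $t=t(z)$ with $z\in[0,1]$, this is at most $e^{-j/7}$ in modulus. Since $q_a=t_a/\ip ts$ on the support of $\nu$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
The upper bound is Theorem \ref{thm:2}. For the lower bound, we may assume $\kappa_a\le\kappa_b$. Take $\nu$ from Proposition \ref{prop:2}, with the smallest admissible $N$ for which its last bound is at most $1/(2n)$. Let $\mu=|\nu|/\|\nu\|$ and $m=d\nu/d|\nu|\in\{-1,1\}$.

Let $X$ and $Z$ be uniform, let $U=s\sim\mu$, and let the three be independent. Set $Y(a)=m(s)$ in one model and $Y(a)=-m(s)$ in the other, with all other potential outcomes zero. Both models belong to $\mathcal P(\alpha)$, and their CATEs are the constants $\pm1/\|\nu\|$.

They give the same law of $(X,Z,A)$. Given $Z=z$, the total variation distance between their observed laws is $|\int q_a\,d\nu|/\|\nu\|\le1/(2n)$. The two samples are therefore within distance $1/2$. By Le Cam's two-point bound, every estimator has mean absolute error at least $1/(2\|\nu\|)$ at any given $x$, under one of the two models.

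For large $n$ and small $\eta$, we have $N\le(\log n)^{1/(2K-3-3\eta)}$. Hence $\log\|\nu\|\le CT\log N\le(\log n)^{\kappa_a+O(\eta)}$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Let $w$ have bias at most $\tau$. Integrating against the measure of Proposition \ref{prop:2} gives
\[
1\le\tau e^{CT\log N}+e^{-cNL^2/\log N}\int_0^1|w|\,dz .
\]
Take the largest $N$ for which the first term is at most $1/2$. Then $\log\int|w|\ge\{\log(1/\tau)\}^{1/\kappa_a-O(\eta)}$, which proves the lower bound.

For the upper bound, let $\|\nu\|=1$ and put $G_\nu(z)=\int q_a(z,s)\,d\nu$. Apply Proposition \ref{prop:1} to a constant multiple of $g(t)=\int s_a/\ip ts\,d\nu$, for which $g(e_a)=\nu(S)$ and $g(t(z))=G_\nu(z)/t_a(z)$. It gives an $\varepsilon$ with $\log(1/\varepsilon)\le\{\log(1/\tau)\}^{1/\kappa_a+o(1)}$ such that $\sup_{[0,1]}|G_\nu|\le\varepsilon$ implies $|\nu(S)|\le\tau/2$. Since $\nu(S)\le1$ in any case,
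\[
\nu(S)-\varepsilon^{-1}\sup_{[0,1]}|G_\nu|\le\tau/2\qquad\text{whenever }\|\nu\|=1 .
\]
By Hahn--Banach duality in $C(S)$, the constant function $1$ is within distance $\tau/2$ of the convex set $\{\int wq_a\,dz:\int|w|\,dz\le1/\varepsilon\}$. Hence $W_a(\tau)\le1/\varepsilon$.
\end{proof}

\end{document}
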